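# On the Benefits of Nesting Traffic Reprofilers: The Single FIFO Link Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A link that must meet hard deadlines needs the least bandwidth under earliest deadline first (edf) scheduling. A fifo link can need far more, even after each flow's burst has been optimally reduced. We ask how much of this gap remains when flows can be merged and reprofiled again, in any tree of order-preserving reprofilers that each see only the flows traversing them.

For fluid traffic with subadditive arrival curves, we determine the minimum bandwidth over all such trees. A chain of greedy shapers, which flows join in deadline order, is always optimal. Its feasibility test is the edf test with a subadditive closure inserted at each deadline. For $n$ token bucket flows the gap vanishes: $n-1$ ordinary token buckets and a fifo link need exactly the edf bandwidth. This remains true for non-preemptive packets. If fluid flows also have peak rates, the worst-case gap is a factor $n$. For fluid token bucket flows and trees of depth $h$, the worst-case factor is exactly $\lceil (n-1)/h\rceil$, and we determine the bandwidth of every instance up to a constant factor.

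## I. Introduction

Networks that offer hard delay bounds usually describe each flow by a token bucket $(r,b)$ and a deadline $d$. The bandwidth needed to honor these contracts depends on the scheduler. Edf needs the least [2], [3], but it must timestamp packets and compare the timestamps. Fifo does neither, but exposes every flow to the bursts of all the others.

Song, Qiu, Guérin and Sariowan [1] showed that *reprofiling* recovers part of this loss. They reduce each flow's burst before it reaches the link, trading access delay for smoother traffic, and they compute the best reductions. For fifo, a large gap remains. It is unbounded already for two flows, and edf saves between 42% and 72% of the bandwidth on average in their application-derived scenarios.

The reprofilers of [1] act once, on one flow each. Yet the output of a reprofiler is again a flow with a profile. It can be merged with other flows and reprofiled a second time, and a third. The resulting system still consists only of fifo queues. *How much bandwidth does a fifo link need when reprofilers can be nested in this way?*

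We answer this question for trees of reprofilers. Each reprofiler must preserve the order of its traffic and can observe only the flows that traverse it. It is otherwise arbitrary. Our contributions are the following, in a fluid model unless stated otherwise.

- For arbitrary subadditive arrival curves, we characterize the bandwidths at which some tree meets all deadlines. One explicit chain of greedy shapers, the *cascade*, does so whenever any tree does (Proposition 1).
- For token bucket flows, the cascade consists of token buckets with closed-form parameters and needs exactly the edf bandwidth (Proposition 2). With packets, it matches the best online non-preemptive scheduler (Proposition 3).
- This equality is special to token buckets. Every other concave profile can cause a loss, and the worst-case loss is a factor $n$ (Proposition 4).
- For token bucket flows, we find the optimal tree with a given number of reprofilers (Proposition 5). We also determine the cost of limiting the depth, exactly in the worst case and up to a constant factor on each instance (Propositions 6 and 7).

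Section II defines the model and Section III solves it. Section IV specializes the solution to token buckets, and Section V limits the size of the tree. Section VI gives an example, Section VII discusses earlier work, and Section VIII concludes. Proofs are in the appendices.

## II. Model Formulation

### A. Flows

A link of rate $R$ is shared by $n$ flows with deadlines $d_1>\dots>d_n>0$. We set $d_{n+1}=0$ and $\delta_i=d_i-d_{i+1}$. Except in Section IV-B, traffic is fluid, and we call its infinitesimal units bits. The system is empty before time $0$.

Traffic has *envelope* $f$ if every closed interval of length $t\ge0$ contains at most $f(t)$ of it. A function is *regular* if it is nonnegative, nondecreasing, right-continuous and subadditive. Flow $i$ may generate any traffic with a given regular envelope $\alpha_i$, whose long-term rate $r_i=\inf_{t>0}\alpha_i(t)/t$ is positive. A *token bucket flow* $(r_i,b_i)$ has $\alpha_i(t)=b_i+r_it$.

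The least bandwidth with which any scheduler can meet all deadlines is

$$R^*=\sup_{t>0}\ \frac1t\sum_{i:\,d_i\le t}\alpha_i(t-d_i),\tag{1}$$

and edf achieves it [2], [3]. For token bucket flows this becomes [1, Proposition 1]

$$R^*=\max\Big\{\sum_{j=1}^n r_j,\ \max_{1\le i\le n}\frac1{d_i}\sum_{j\ge i}\big(b_j+r_j(d_i-d_j)\big)\Big\}.\tag{2}$$

### B. Reprofiling trees

A *reprofiling tree* is a finite rooted tree. Its leaves are the $n$ sources, its root is the link, and its other vertices are reprofilers. The link and the reprofilers are called *nodes*. Traffic moves toward the root without loss or propagation delay, under two rules.

1. **Order.** A node merges its inputs into one queue by arrival time and keeps the order within each input. Ties between inputs are broken arbitrarily. Bits leave in queue order, and never before they arrive.
2. **Locality.** The order and the times at which a reprofiler releases bits are determined by the traffic generated by the flows that traverse it.

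A reprofiler may therefore read flow labels, timestamps or a global clock. It cannot observe another branch of the tree or the state of the link. The link serves its queue at rate $R$.

A tree is *feasible* if, for all conformant inputs, each bit of flow $i$ leaves the link within $d_i$ of being generated. Its *depth* is the largest number of reprofilers traversed by a flow. Our problem is

$$\textbf{OPT\_NF}:\qquad \inf R\quad\text{s.t. some reprofiling tree is feasible at link rate } R.$$

We write $\widehat R_\infty$ for its value, and $\widehat R_h$ for the value when the depth is at most $h\ge1$. Clearly $R^*\le\widehat R_\infty\le\widehat R_h$. The fifo solutions of [1] are particular trees of depth one.

Our constructions use only greedy shapers, through the following standard fact [4, Sections 1.4 and 1.5].

**Shaper property.** *A fifo greedy shaper with regular curve $\sigma$ has output envelope $\sigma$, whatever its input. If its input has envelope $t\mapsto\sigma(t+\delta)$, it delays no bit by more than $\delta$.*

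The link is a greedy shaper with curve $Rt$. A token bucket regulator $(\rho,\beta)$ is one with curve $\beta+\rho t$.

## III. Optimal Nested Reprofiling

The *cascade* is the tree of Fig. 1. Stage $i$ receives flow $i$ and, for $i>1$, the output of stage $i-1$. Stage $n$ is the link. If each stage $j$ adds a delay of at most $\delta_j$, then flow $i$ is delayed by at most $\sum_{j\ge i}\delta_j=d_i$.

```
 flow 1     flow 2           flow n-1        flow n
   |          |                 |              |
   v          v                 v              v
[ σ_1 ] -> [ σ_2 ] -> ... -> [ σ_n-1 ] -> [ fifo link ]
```
*Fig. 1. The cascade. Flows with tighter deadlines join closer to the link.*

We choose the shaping curves starting from the link, making each as large as the next stage can tolerate. For a right-continuous $\gamma\ge0$, define the subadditive closure

$$\gamma^\star(t)=\inf\Big\{\sum_{j=1}^m\gamma(t_j)\ :\ m\ge1,\ t_j\ge0,\ \sum_{j=1}^m t_j>t\Big\}.$$

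Set $\sigma_n(t)=Rt$ and, for $i=n,\dots,1$,

$$\gamma_{i-1}(t)=\sigma_i(t+\delta_i)-\alpha_i(t),\qquad \sigma_{i-1}=\gamma_{i-1}^\star.\tag{3}$$

The recursion *fails*, and stops, if some $\gamma_{i-1}$ takes a negative value. Otherwise it *succeeds*.

**Proposition 1.** *Consider $n$ fluid flows with regular envelopes and a link of rate $R$. Some reprofiling tree is feasible if and only if recursion (3) succeeds. In that case the cascade of greedy shapers with curves $\sigma_1,\dots,\sigma_{n-1}$ is feasible.*

The proof is in Appendix B. Sufficiency follows from the shaper property, and the main work is necessity. An arbitrary tree may merge flows in any order, and the worst-case delay of a flow need not be the sum of the worst-case delays along its route. The proof assigns to each bit $n$ or fewer virtual release times and shows that they behave like departures from the stages of a cascade.

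Proposition 1 also identifies what edf can do that fifo queues cannot. If the closures are omitted from (3), then

$$\gamma_{i-1}(t)=R(t+d_i)-\sum_{j\ge i}\alpha_j(t+d_i-d_j),$$

and these functions are all nonnegative exactly when $R\ge R^*$. *The closures are the only difference between edf and the best tree.* They appear because a reprofiler cannot tell when the tighter flows downstream are active. It must leave room for them in every interval.

## IV. Token Bucket Profiles

### A. Fluid traffic

For token bucket flows and $0\le i\le n$, define

$$\rho_i=R-\sum_{j>i}r_j,\qquad \beta_i=Rd_{i+1}-\sum_{j>i}\big(b_j+r_j(d_{i+1}-d_j)\big).\tag{4}$$

Here $\rho_i$ is the rate left over by the flows tighter than flow $i$, and $\beta_i$ is the slack of the edf test at time $d_{i+1}$.

**Proposition 2.** *Consider $n$ fluid token bucket flows and a link of rate $R\ge R^*$. The cascade whose stage $i<n$ is the token bucket $(\rho_i,\beta_i)$ is feasible. Hence $\widehat R_\infty=R^*$. Moreover, flow $i$ meets its deadline even if flows $1,\dots,i-1$ violate their profiles.*

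The proof is in Appendix C. Every function in (3) turns out to be affine, so the closures have no effect. The cascade thus has the bandwidth of edf, and protects tight flows from loose ones as static priorities do. It uses neither timestamps nor priorities.

### B. Packet traffic

Now let flow $i$ send packets of any size up to $l_i$, where $0<l_i\le b_i$. Packets arrive instantaneously and the link is non-preemptive. Each token bucket starts full and releases its head packet as soon as it holds enough tokens. Let $L_i=\max_{j\le i}l_j$ and $L_0=0$.

**Proposition 3.** *For token bucket flows in the packet model, the cascade with parameters (4) meets all deadlines if*

$$\rho_0\ge0\qquad\text{and}\qquad\beta_i\ge L_i\quad(0\le i<n).\tag{5}$$

*If (5) does not hold, no deterministic online non-preemptive scheduler meets all deadlines.*

The proof is in Appendix C. Condition (5) is the known test for non-preemptive edf [2], [3], in which $L_i$ accounts for blocking. In the cascade, it says that each bucket can hold the largest packet that traverses it. The delay bounds of the stages are the same as in the fluid model.

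### C. Other profiles

One might expect Proposition 2 to extend to all concave envelopes, for example to token buckets with a peak rate. It does not.

**Proposition 4.** *In the fluid model:*

1. *Let $\alpha$ be a concave regular envelope with positive long-term rate that is not affine. A flow with envelope $\alpha$ can be paired with a token bucket flow, and both given deadlines, so that $\widehat R_\infty>R^*$.*
2. *For any $n$ flows, $\widehat R_\infty\le nR^*$. The supremum of $\widehat R_\infty/R^*$ is $n$, even over envelopes of the form $\min\{t,\,b_i+r_it\}$.*

The proof is in Appendix C. In the worst case, each flow can send at its peak rate for much longer than its own deadline, though not for longer than the next larger deadline. Edf serves such flows one after another. A fifo system must add up their peak rates.

## V. Nesting with Limited Resources

The cascade has $n-1$ reprofilers, and its depth is $n-1$. This section restricts each quantity in turn. All flows are fluid token bucket flows.

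### A. Limited number of reprofilers

Let $P$ be a subset of the deadlines that contains $d_n$. Let $R^*(P)$ be the edf bandwidth after each deadline is rounded down to an element of $P$.

**Proposition 5.** *The least bandwidth over trees with at most $k$ reprofilers is $\min_{|P|\le k+1}R^*(P)$, and a cascade of token buckets attains it. No scheduler that holds its traffic in $k+1$ fifo queues, with each flow assigned to one queue, needs less. Whether a given $R$ suffices can be decided with $O((k+1)n^2)$ arithmetic operations.*

The proof is in Appendix D. In particular, a cascade with $k+1$ queues in total never needs more bandwidth than static priorities with $k+1$ classes and no reprofiling.

### B. Limited depth

Suppose that reprofilers are plentiful, but that no flow may traverse more than $h$ of them. Several short cascades can then feed the link in parallel. In the worst case, nothing better is possible.

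**Proposition 6.** *For $n\ge2$ and $h\ge1$, the supremum of $\widehat R_h/R^*$ over all sets of $n$ token bucket flows is exactly $\lceil(n-1)/h\rceil$.*

The full depth $n-1$ is therefore needed to guarantee any factor below $2$. The instances that show this have widely separated deadlines. The next result applies to every instance. Let

$$W=\sum_{i=1}^n \frac{b_i}{d_i},$$

which is the bandwidth needed to drain each burst at a constant rate of its own.

**Proposition 7.** *For every set of token bucket flows and every $h\ge1$,*

$$\max\Big\{R^*,\ \frac{W}{2(h+1)}\Big\}\ \le\ \widehat R_h\ \le\ 5R^*+\frac{4W}{h}.$$

The two bounds differ by a factor of at most $21$. Nesting to depth $h$ thus divides the cost of the bursts by about $h$, until the edf bandwidth is reached.

**Corollary 8.** *Over token bucket flows with $d_1/d_n\le\Delta$, the supremum of $\widehat R_h/R^*$ is $\Theta\big(1+(\log\Delta)/h\big)$.*

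The proofs are in Appendix D. The upper bounds use only token buckets, while the lower bounds hold for all the reprofilers allowed in Section II.

## VI. Evaluation

We illustrate the results by adding a third flow to the two-flow example of [1, Section III]. The flows $(r_i,b_i,d_i)$ are $(1,351,100)$, $(1,45,10)$ and $(1,5,1)$. By (2), $R^*=5.9$.

Equation (4) gives the buckets $(3.9,\,0)$ and $(4.9,\,0.9)$. The first delays traffic by at most $351/3.9=90$. The second receives a burst of at most $45$ and adds at most $(45-0.9)/4.9=9$. The link receives a burst of at most $5.9$ and adds at most $1$.

| Scheme | Bandwidth |
|---|---|
| fifo without reprofiling | $401$ |
| fifo with the burst reductions of [1] | at least $290$ |
| static priority without reprofiling | $6.01$ |
| fifo with the cascade | $5.9$ |
| edf | $5.9$ |

The second row holds because a reduced burst must be at least $b_i-r_id_i$. These amounts sum to $290$, and the link must clear them within $d_3=1$.

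Proposition 2 also applies to the experiments of [1]. Their application-derived scenarios have three deadline classes. In their fluid model, two token buckets in front of the fifo link therefore obtain the entire saving that [1, Table III] reports for edf.

## VII. Related Works

*a) Optimal scheduling.* The optimality of edf and its exact tests are due to Georgiadis, Guérin and Parekh [2] and to Liebeherr, Wrege and Ferrari [3]. Conditions (1) and (5), and the arguments for their necessity, come from these works. Greedy shapers and the subadditive closure are standard in network calculus [4].

*b) Per-flow reprofiling.* The closest work is [1], from which we take the setting and the objective. Raha et al. [5] had earlier tuned leaky bucket bursts to meet deadlines in ATM networks. Per-flow shaping is combined with deadline scheduling over several hops in [6] and [7]. WorkloadCompactor [8] chooses among the token buckets that fit a given trace. These works shape flows individually.

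*c) Emulating edf with fifo queues.* In the priority-jump discipline of Lim and Kobza [9], a packet moves to the next more urgent queue after a class-dependent wait. The cascade has the same layout, with $\delta_i$ in the role of that wait, but has no timers and no priority scheduler. Rotating priority queues [3], [10] approximate edf by periodically changing the priorities of fifo queues. Their accuracy depends on the number of queues and the rotation period.

*d) Aggregate shaping.* Hierarchies of rate limits are a familiar tool for link sharing [11] and can be implemented efficiently [12]. Interleaved regulators [13] reshape several flows within one fifo queue. We are not aware of earlier work that determines the least bandwidth with which a hierarchy of order-preserving shapers can meet given deadlines, or how that bandwidth depends on depth.

## VIII. Conclusion and Future Work

Among trees of local, order-preserving reprofilers, the cascade is optimal for all regular fluid envelopes. For token bucket flows, it removes the whole bandwidth penalty of fifo. It does so at the price of depth, which we have quantified. The cascade is also not work-conserving, and it requires that flows can be merged before they reach the link.

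Several questions remain. Proposition 7 determines $\widehat R_h$ only up to a constant, and we do not know the complexity of computing it exactly. Our lower bounds do not cover systems that separate flows after merging them, or that let reprofilers observe the link. Finally, a cascade can replace edf at any hop whose inputs are token bucket flows, but we do not know what nesting achieves if it is confined to the ingress of a multi-hop fifo network.

## Appendix A. Summary of Notation

| Notation | Definition |
|---|---|
| $\alpha_i,\ d_i,\ \delta_i$ | envelope and deadline of flow $i$, and $d_i-d_{i+1}$ |
| $R^*$ | edf bandwidth |
| $\widehat R_\infty,\ \widehat R_h$ | least bandwidth over all trees, and over trees of depth at most $h$ |
| $\gamma_i,\ \sigma_i$ | curves of recursion (3) |
| $\rho_i,\ \beta_i$ | rate and size of the bucket at stage $i$ |
| $D_v$ | smallest deadline among the flows traversing vertex $v$ |
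| $N_v$ | number of flows traversing $v$ |
| $g_v$ | height of $v$: $0$ for a source, otherwise one plus the largest height of a child |

## Appendix B. Proofs for Optimal Nested Reprofiling

### A. Preliminaries

**Lemma 9.** *Let $\gamma\ge0$ be right-continuous. Then $\gamma^\star$ is regular and $\gamma^\star\le\gamma$, with equality if $\gamma$ is regular. Traffic with envelope $\gamma$ also has envelope $\gamma^\star$.*

*Proof.* Call $(t_j)$ admissible for $t$ if $\sum_j t_j>t$. Such a family is admissible for all smaller and for slightly larger values of $t$. Hence $\gamma^\star$ is nondecreasing and right-continuous. Concatenating families gives subadditivity. Taking $m=1$ and $t_1\downarrow t$ gives $\gamma^\star\le\gamma$. If $\gamma$ is regular, then $\sum_j\gamma(t_j)\ge\gamma(t)$ for every admissible family. Finally, a closed interval of length $t$ is covered by consecutive closed intervals of lengths $t_j$. ∎

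An input is *persistent* if it is conformant and every flow generates a positive amount of data in every interval of positive length.

Flow $i$ may send at constant rate $r_i$ from time $0$. Since $\alpha_i$ is regular, it may instead be greedy from any time $s$, generating $\alpha_i(u)$ in $[s,s+u]$ for all $u\geq 0$. For $0<\varepsilon<1$, we call flow $i$ *$\varepsilon$-greedy from $s$* if it sends $\varepsilon$ times the first pattern plus $1-\varepsilon$ times the second. This pattern is conformant, sends data in every interval, and generates at least $(1-\varepsilon)\alpha_i(u)$ in $[s,s+u]$.

Making all flows $\varepsilon$-greedy from $0$ and letting $\varepsilon\to0$ shows that $R\ge R^*$ is necessary even if deadlines need only be met on persistent inputs.

The next lemma is the familiar observation that a fifo queue must meet the tightest deadline among its flows.

**Lemma 10.** *In a feasible tree with a persistent input, a bit that arrives at node $v$ at time $t$ leaves the link by time $t+D_v$.*

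*Proof.* Let $x$ be the bit, and take a flow with deadline $D_v$ that traverses $v$. For every $\eta>0$, this flow generates a bit $y$ in $(t,t+\eta)$. Bit $y$ reaches $v$ after $x$. It is therefore behind $x$ at $v$ and at every later node. Since $y$ leaves the link by $t+\eta+D_v$, so does $x$. ∎

### B. Proof for Proposition 1

*Sufficiency.* Suppose (3) succeeds. For $i>1$, the input of stage $i$ has envelope

$$\sigma_{i-1}(t)+\alpha_i(t)\le\gamma_{i-1}(t)+\alpha_i(t)=\sigma_i(t+\delta_i).$$

For $i=1$, the bound $\alpha_1(t)\le\sigma_1(t+\delta_1)$ follows from $\gamma_0\ge0$. By the shaper property, stage $i$ adds a delay of at most $\delta_i$. The cascade is therefore feasible.

*Necessity.* Fix a feasible tree, and consider only persistent inputs. Let $x$ be a bit of flow $i$, generated at time $a(x)$. For $i\le k<n$, let $e_k(x)$ be the time at which $x$ first arrives at a node traversed by some flow of index greater than $k$. Such a node exists because flow $n$ traverses the link. Let $e_n(x)$ be the time at which $x$ leaves the link. Then

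$$a(x)\le e_i(x)\le\dots\le e_n(x).$$

Define virtual release times by

$$\theta_{i-1}(x)=a(x),\qquad\theta_k(x)=\min\{e_k(x),\ \theta_{k-1}(x)+\delta_k\}\quad(i\le k\le n).$$

They have three properties.

**(P1)** *For $i\le k<n$, $\theta_k(x)$ depends only on the inputs of flows $1,\dots,k$.* For $i\le m\le k$, the time $e_m(x)$ is a departure time from a source or reprofiler traversed only by flows of index at most $m$. The claim follows from locality.

**(P2)** *$\theta_{k-1}(x)\le\theta_k(x)\le\theta_{k-1}(x)+\delta_k$.* The upper bound holds by definition. The lower bound holds because $e_i(x)\ge\theta_{i-1}(x)$ and, for $k>i$, $e_k(x)\ge e_{k-1}(x)\ge\theta_{k-1}(x)$.

**(P3)** *$\theta_n(x)=e_n(x)$.* We show by induction that $e_n(x)\le\theta_k(x)+d_{k+1}$ for $k=i-1,\dots,n$. For $k=i-1$ this is the deadline of $x$. For $k\ge i$, the induction hypothesis gives

$$e_n(x)\le\theta_{k-1}(x)+\delta_k+d_{k+1}.$$

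We also have $e_n(x)\le e_k(x)+d_{k+1}$, by Lemma 10 if $k<n$ and trivially if $k=n$. Taking the minimum completes the induction. The case $k=n$ gives $e_n(x)\le\theta_n(x)$, and the reverse inequality holds by definition.

For an interval $I$, let $\mu_k(I)$ be the amount of data of flows $1,\dots,k$ with $\theta_k\in I$, and let $\mu_0=0$. This is well defined because $\theta_k$ is monotone along each flow. We prove the following for $k=n,n-1,\dots,0$:

> The curve $\sigma_k$ is defined, and $\mu_k$ has envelope $\sigma_k$ for every persistent input.

For $k=n$, (P3) shows that $\mu_n$ is the output of the link, which has envelope $Rt$.

Assume the statement for some $k\ge1$. Fix persistent inputs for flows $1,\dots,k-1$. By (P1), these determine $\mu_{k-1}$. Take any interval $[s,s+t]$. Let flow $k$ be $\varepsilon$-greedy from $s$, and let the remaining flows send at their constant rates.

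By (P2), every bit counted by $\mu_{k-1}([s,s+t])$ has $\theta_k\in[s,s+t+\delta_k]$. So does every bit of flow $k$ generated in $[s,s+t]$. Hence

$$\mu_{k-1}([s,s+t])+(1-\varepsilon)\alpha_k(t)\le\mu_k([s,s+t+\delta_k])\le\sigma_k(t+\delta_k).$$

Letting $\varepsilon\to0$ gives

$$0\le\mu_{k-1}([s,s+t])\le\gamma_{k-1}(t).$$

This holds for all $s,t\ge0$ with the same $\mu_{k-1}$. Thus $\gamma_{k-1}\ge0$. It is right-continuous, so $\sigma_{k-1}$ is defined, and by Lemma 9 it is an envelope of $\mu_{k-1}$. This completes the induction, and (3) succeeds. ∎

## Appendix C. Proofs for Token Bucket Profiles

### A. Proof for Proposition 2

By (2), $R\ge R^*$ holds exactly when $\rho_0\ge0$ and $\beta_0,\dots,\beta_{n-1}\ge0$. In that case every $\rho_i$ is nonnegative. From (4), we have $(\rho_n,\beta_n)=(R,0)$ and

$$(\beta_{i-1}+\rho_{i-1}t)+(b_i+r_it)=\beta_i+\rho_i(t+\delta_i).\tag{6}$$

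Affine functions with nonnegative coefficients are regular. Lemma 9 and downward induction therefore give $\gamma_i(t)=\sigma_i(t)=\beta_i+\rho_it$ for all $i<n$. Proposition 1 shows that the cascade is feasible.

The output of a stage has its prescribed envelope whatever the input. The delay bound at stage $j$ thus relies only on the conformance of flow $j$. Flow $i$ traverses only stages $j\ge i$, which proves the last claim. ∎

### B. Proof for Proposition 3

*Sufficiency.* A packet token bucket $(\rho,\beta)$ has output envelope $\beta+\rho t$. Suppose that its packets have size at most $\beta$ and that its input has envelope $\beta+\rho(t+\delta)$. We show that it delays no packet by more than $\delta$.

Let $X$ be the number of tokens minus the backlog. An arrival lowers $X$ by the size of the packet, and a release leaves it unchanged. The bucket cannot stay full while a packet waits, since a full bucket can release any packet. Between arrivals, $X$ therefore grows at rate $\rho$ until it equals $\beta$.

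It follows that $\beta-X$ is the workload of a work-conserving server of rate $\rho$ with the same input. That workload is at most $\beta+\rho\delta$, so $X\ge-\rho\delta$. The packets queued at any instant thus lack at most $\rho\delta$ tokens in total. While they wait, no token is lost or given to a later packet. They all leave within $\delta$.

Under (5), this argument applies to each stage $i<n$ with $\delta=\delta_i$, by (6). Equation (6) also shows that the input of the link has envelope $R(t+d_n)$. The backlog of the link is then at most $Rd_n$, so each packet completes transmission within $d_n$ of reaching it.

*Necessity.* Flow $j$ can generate $b_j+r_ju$ in a closed interval of length $u$. It sends $b_j$ at the start, followed by $m$ equally spaced packets of size $r_ju/m\le l_j$. Hence $R\ge R^*$ is necessary, which gives $\rho_0\ge0$ and $\beta_0\ge0$.

Now let $1\le i<n$. Submit a single packet of size $L_i$ from a flow of index at most $i$, and let $s$ be the time at which the scheduler starts transmitting it. From time $s+\eta$, let each flow $j>i$ generate $b_j+r_j(d_{i+1}-d_j)$ within a time $d_{i+1}-d_j$. The scheduler is online, so this does not change $s$.

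All the new data must be sent after the first packet and by time $s+\eta+d_{i+1}$. Thus $\beta_i+R\eta\ge L_i$. Let $\eta\to0$. ∎

### C. Proof for Proposition 4

*Part 1.* Let $r$ be the long-term rate of $\alpha$. By concavity, $\alpha(t)-rt$ is nondecreasing. Since $\alpha$ is not affine, there are $\tau>0$ and $c$ with

$$\alpha(0)<c<\alpha(\tau)-r\tau.$$

Choose $R>r$ so large that $\alpha(t)\le c+Rt$ for all $t$. This is possible by right-continuity at $0$ and subadditivity. Give flow 2 the envelope $\alpha$ and the deadline $d_2=c/R$. Then $\gamma_1\ge0$ and $\gamma_1(\tau)<(R-r)\tau$.

Let flow 1 be the token bucket flow $(r_1,0)$, where $\gamma_1(\tau)/\tau<r_1<R-r$. Take $d_1>d_2$ so large that $\alpha(t)+r_1t\le Rt$ for $t\ge d_1$. By (1), $R^*\le R$.

For some $\eta>0$, the inequality $\gamma_1(\tau)<r_1\tau$ holds at every link rate up to $R+\eta$. At such a rate, either $\gamma_1$ takes a negative value, or $\sigma_1(t)\le(1+t/\tau)\gamma_1(\tau)$. In the latter case $\gamma_0(t)\to-\infty$. The recursion fails in both cases, so $\widehat R_\infty\ge R+\eta>R^*$.

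*Part 2.* By (1), $\alpha_i(t)\le R^*(t+d_i)$. A shaper with curve $R^*t$ therefore delays flow $i$ by at most $d_i$. Give each flow such a shaper. A link of rate $nR^*$ then adds no delay, so $\widehat R_\infty\le nR^*$.

For the lower bound, take an integer $M\ge2$ and set

$$d_i=(M+1)^{n-i},\qquad T_i=Md_i,\qquad\alpha_i(t)=\min\{t,\ T_i+t/M\}.$$

We have $\alpha_i(t)\le\min\{t,T_i\}+t/M$, and the intervals $[d_i,d_i+T_i]$ have disjoint interiors. Hence (1) gives $R^*\le1+n/M$.

Suppose (3) succeeds at rate $R$. Put $x_i=\gamma_{i-1}(T_i)/T_i\ge0$ and $q=1+1/M$. Since $\alpha_i(T_i)=T_i$, we have $x_n=qR-1$. For $i<n$, we have $\delta_i=T_{i+1}$ and $T_i=(M+1)T_{i+1}$. Subadditivity of $\sigma_i$ and $\sigma_i\le\gamma_i$ give

$$x_i=\frac{\sigma_i\big((M+2)T_{i+1}\big)}{T_i}-1\le\frac{M+2}{M+1}\,x_{i+1}-1\le qx_{i+1}-1.$$

Therefore $0\le x_1\le q^nR-\sum_{j=0}^{n-1}q^j$, that is, $R\ge\sum_{j=1}^nq^{-j}$. By Proposition 1 the same bound holds for $\widehat R_\infty$. Letting $M\to\infty$ shows that $\widehat R_\infty/R^*\to n$. ∎

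## Appendix D. Proofs for Limited Resources

### A. Proof for Proposition 5

Given $P$, merge the flows that have the same rounded deadline by adding their token bucket parameters. Proposition 2 gives a cascade with $|P|-1$ reprofilers that is feasible at rate $R^*(P)$.

Conversely, take a feasible tree with at most $k$ reprofilers, and let $P$ be the set of values $D_v$ over its nodes. Then $|P|\le k+1$ and $d_n\in P$. If flow $i$ enters the tree at node $v$, its rounded deadline $\hat d_i$ is at least $D_v$. By Lemma 10, the tree meets the rounded deadlines on all persistent inputs. Hence $R\ge R^*(P)$. The same argument applies to a scheduler with $k+1$ fifo queues, with $P$ the set of the smallest deadlines in each queue.

To test a rate $R$, first check that $\rho_0\ge0$. A set $P$ splits the flows into consecutive classes, and $R\ge R^*(P)$ then holds exactly when the edf slack at each element of $P$ is nonnegative. Let $B_m(q)$ be the largest value of

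$$Rd_q-\sum_{j>q}\big(b_j+r_j(d_q-\hat d_j)\big)$$

over the splits of flows $q+1,\dots,n$ into $m$ classes with nonnegative slacks. Set it to $-\infty$ if there is no such split. Then $B_0(n)=Rd_n$, and for $p\ge1$,

$$B_{m+1}(p)=\max\Big\{B_m(q)-\sum_{p<j\le q}b_j+\rho_p(d_p-d_q)\ :\ q>p,\ B_m(q)\ge\sum_{p<j\le q}b_j\Big\}.$$

Keeping only the largest value is valid because the constraint and the update are both monotone in $B_m(q)$. The rate suffices exactly when $B_m(q)\ge\sum_{j\le q}b_j$ for some $m\le k$ and $q\ge1$. With prefix sums, this takes $O((k+1)n^2)$ operations. ∎

### B. Averaged envelopes

Both depth lower bounds use the next lemma. Its proof averages over time, because reprofilers may use clocks.

**Lemma 11.** *Consider a feasible tree for token bucket flows whose deadlines are positive integers, not necessarily distinct. Each vertex $v$ has a nondecreasing function $E_v:\{0,1,2,\dots\}\to[0,\infty)$ such that:*

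- **(E1)** *$E_v(qm)\le qE_v(m)$ for all integers $q\ge1$.*
- **(E2)** *$E_v(m+D_v)\ge\sum_cE_c(m)$ if $v$ is a node, where $c$ ranges over its children.*
- **(E3)** *$E_v(d_i)\ge b_i$ if flow $i$ traverses $v$, and $E_v(0)\ge b_i$ if $v$ is the source of flow $i$.*
- **(E4)** *$E_v(m)\le Rm$ if $v$ is the link.*

*Proof.* For integers $s,m\ge0$, let $F_v(s,m)$ be the supremum, over persistent inputs, of the amount of data that leaves $v$ during $[s,s+m]$. Any such data from flow $i$ was generated in $[s-d_i,s+m]$. So $F_v(s,m)\le\sum_i\alpha_i(m+d_i)$ for all $s$. Also, $F_v$ is nondecreasing in $m$, and splitting the interval gives

$$F_v(s,qm)\le\sum_{j=0}^{q-1}F_v(s+jm,m).$$

The children of a node $v$ carry disjoint sets of flows. By locality, one input can approach all the suprema $F_c(s,m)$ at once. By Lemma 10, data that reaches $v$ during $[s,s+m]$ leaves it during $[s,s+m+D_v]$. Hence

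$$F_v(s,m+D_v)\ge\sum_cF_c(s,m).$$

Making flow $i$ $\varepsilon$-greedy from $s$ shows that $F_v(s,\cdot)$ satisfies (E3). It clearly satisfies (E4).

By a diagonal argument, there is a sequence of integers $S\to\infty$ along which $\frac1S\sum_{s=0}^{S-1}F_v(s,m)$ converges for every $v$ and $m$. Let $E_v(m)$ be the limit. Since $F_v(\cdot,m)$ is bounded, a fixed shift of $s$ does not change this limit. Averaging the inequalities above gives (E1)–(E4). ∎

### C. Proof for Proposition 6

Let $m=\lceil(n-1)/h\rceil$.

*Upper bound.* Split flows $1,\dots,n-1$ into $m$ groups of at most $h$ flows. For each group $G$, build the cascade of Proposition 2 for the flows $G\cup\{n\}$ at rate $R^*$, and keep only its $|G|$ reprofilers. These delay each flow $i\in G$ by at most $d_i-d_n$. Their output has envelope $R^*(t+d_n)-\alpha_n(t)$.

Connect the $m$ outputs and flow $n$ to a link of rate $mR^*$. Its input has envelope

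$$m\big(R^*(t+d_n)-\alpha_n(t)\big)+\alpha_n(t)\le mR^*(t+d_n).$$

The link adds a delay of at most $d_n$, so $\widehat R_h\le mR^*$.

*Lower bound.* Take an integer $M\ge2$, put $K=nM$, and set

$$d_i=b_i=K^{n-i},\qquad r_i=1/K.$$

By (1), $R^*\le K/(K-1)+1/M$, which tends to $1$ as $M\to\infty$.

Consider a feasible tree of depth at most $h$. Its link $\ell$ has $g_\ell\le h+1$ and $D_\ell=1$. For each vertex $v$, and each child $c$ of $v$, define the integers

$$\lambda_v=\Big\lfloor\frac{E_v((M+g_v)D_v)}{MD_v}\Big\rfloor,\qquad\kappa_c=\Big\lfloor\frac{E_c((M+g_c)D_v)}{MD_v}\Big\rfloor.$$

We use three facts.

1. For a node $v$, (E2) and $g_c\le g_v-1$ give $\lambda_v\ge\sum_c\kappa_c$.
2. Since $D_c/D_v$ is an integer, (E1) gives $\kappa_c\ge\lambda_c$. With fact 1, this shows that $\lambda$ is nondecreasing toward the root.
3. If $D_c>D_v$, then $D_c$ is a multiple of $nMD_v$. By (E3), $E_c(D_c)\ge D_c$, so (E1) gives $E_c(MD_v)\ge MD_v$ and $\kappa_c\ge1$. If $c$ is also a source, then $E_c(0)\ge D_c\geq nMD_v$ and $\kappa_c\ge n$.

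We claim that $\lambda_\ell\ge m$. If some source $c$ has a parent $v$ with $D_c>D_v$, the three facts give $\lambda_\ell\ge n\ge m$. Otherwise, we prove by induction on height that every node $v$ satisfies

$$N_v-1\le(g_v-1)\lambda_v.\tag{7}$$

Exactly one child $c^*$ of $v$ has $D_{c^*}=D_v$. It satisfies $N_{c^*}-1\le(g_v-1)\kappa_{c^*}$. This is trivial if $c^*$ is a source, and otherwise follows from the induction hypothesis and fact 2. Every other child $c$ is a node with $\kappa_c\ge1$, so

$$N_c\le1+(g_c-1)\kappa_c\le g_c\kappa_c\le(g_v-1)\kappa_c.$$

Summing over the children and using fact 1 proves (7). At the link, (7) gives $n-1\le h\lambda_\ell$. Since $\lambda_\ell$ is an integer, $\lambda_\ell\ge m$.

Finally, (E4) gives $R(M+h+1)\ge M\lambda_\ell\ge Mm$. Thus $\widehat R_h\ge mM/(M+h+1)$, and $\widehat R_h/R^*\to m$ as $M\to\infty$. ∎

### D. Proof for Proposition 7

Choose the unit of time so that $d_n=1$.

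*Lower bound.* Round each deadline up to a power of two, $d_i'<2d_i$. A feasible tree remains feasible, so Lemma 11 applies with these deadlines, which we also use to define $D_v$. Let $W_v$ be the sum of $b_i/d'_i$ over the flows that traverse $v$. We show by induction on height that

$$E_v(g_vD_v)\ge D_vW_v.$$

For a source this is (E3). For a node $v$, every ratio $D_c/D_v$ is an integer. By (E2), monotonicity and (E1),

$$E_v(g_vD_v)\ge\sum_cE_c(g_cD_v)\ge\sum_c\frac{D_v}{D_c}E_c(g_cD_c)\ge D_v\sum_cW_c=D_vW_v.$$

At the link, (E4) gives $R(h+1)\ge W_\ell\ge W/2$. The bound $\widehat R_h\ge R^*$ was noted in Section II.

*Upper bound.* Round each deadline down to a power of two, and merge the flows with equal rounded deadlines. Let class $j$ have parameters $(\hat r_j,\hat b_j,\hat d_j)$, and put $w_j=\hat b_j/\hat d_j$. The original deadlines in class $j$ are below $2\hat d_j$. Hence $\sum_jw_j\le2W$ and, by (1), $w_j\le2R^*$.

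Sort the classes by decreasing $w_j$, and cut the list into groups of $h$ classes, the last possibly smaller. Let $w_G$ be the largest $w_j$ in group $G$. For each group but the first, $w_G$ is at most the average of the $w_j$ in the preceding group. Therefore

$$\sum_Gw_G\le2R^*+\frac{2W}{h}.$$

Distinct powers of two that are at most $t$ sum to at most $2t$. By (1), the edf bandwidth of group $G$ is thus at most

$$R_G=2w_G+\sum_{j\in G}\hat r_j.$$

Build the cascade of Proposition 2 for $G$ at rate $R_G$, and treat its last stage as a reprofiler with curve $R_Gt$. This gives a branch of at most $h$ reprofilers that releases every bit by its deadline.

A link of rate $\sum_GR_G$ fed by these branches adds no delay. Since $\sum_ir_i\le R^*$, this rate is at most $5R^*+4W/h$. ∎

### E. Proof for Corollary 8

Let $B(t)=\sum_{i:\,d_i\le t}b_i$. By (1), $B(t)\le R^*t$, so

$$W=\frac{B(d_1)}{d_1}+\int_{d_n}^{d_1}\frac{B(t)}{t^2}\,dt\le R^*(1+\ln\Delta).$$

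Proposition 7 gives $\widehat R_h/R^*\le5+4(1+\ln\Delta)/h$.

Conversely, take $n=1+\lfloor\log_2\Delta\rfloor$ flows with $d_i=b_i=2^{n-i}$ and $r_i=1/n$. Then $R^*\le3$ and $W=n>\log_2\Delta$. Proposition 7 gives

$$\frac{\widehat R_h}{R^*}\ge\max\Big\{1,\ \frac{\log_2\Delta}{12h}\Big\}.\qquad∎$$
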